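# The Exact Local Convergence Factor of the PH⁺ Conjugate Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract** The PH⁺ formula of Chen and Zhao contains the term $-\mu_4|g_k^Tg_{k-1}|$. With $\mu_1=\mu_2+\mu_3$ and exact line search, it gives the linear conjugate gradient method on strictly convex quadratics for every $\mu_4>0$. In this setting we show that $\nu=\mu_4/\mu_1$ nevertheless determines the speed on convex functions with Lipschitz Hessian, for starting points arbitrarily close to a nondegenerate minimizer. If the Hessian there has condition number at most $\kappa$, the worst local convergence factor over all dimensions is the root $\rho\in(0,1)$ of $(1+\rho)(1+\nu+\rho)=\kappa(1-\rho)(1+\nu-\rho)$. Thus every fixed $\nu>0$ loses the $\sqrt\kappa$ acceleration. In the same worst-case sense, PH⁺ is faster than PRP and PRP⁺ if and only if $\nu<2(\kappa+1)/\sqrt{\kappa^2+6\kappa+1}$.

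**Key words:** unconstrained optimization, conjugate gradient method, exact line search, local convergence rate

A conjugate gradient method for minimizing $f:\mathbb R^n\to\mathbb R$ generates

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1},\tag{0.1}$$

where $g_k=\nabla f(x_k)$. The PRP and PRP⁺ methods take

$$\beta_k^{PRP}=\frac{g_k^T(g_k-g_{k-1})}{\|g_{k-1}\|^2},\qquad \beta_k^{PRP+}=\max\{0,\beta_k^{PRP}\}.\tag{0.2}$$

Chen and Zhao [1] proposed a formula with four positive parameters,

$$\beta_k^{PH+}=\max\left\{0,\ \frac{\mu_1\|g_k\|^2-\mu_4|g_k^Tg_{k-1}|}{\mu_2|(g_k-g_{k-1})^Td_{k-1}|+\mu_3\|g_{k-1}\|^2}\right\}.\tag{0.3}$$

They noted that $\mu_1=\mu_2+\mu_3$ makes (0.3) a true conjugate gradient formula under exact line search. With the parameters $(3,2,1,1)$ it beat PRP and PRP⁺ in their tests, and they left the choice of parameters open. Quadratics say nothing about $\mu_4$, because consecutive gradients are then orthogonal. We ask whether $\mu_4$ is also irrelevant near a minimizer, where $f$ is as nearly quadratic as we like, and for which $\mu_4$ the advantage over PRP can be proved.

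For the classical formulas, Cohen [2] proved $n$-step quadratic convergence with periodic restarts. Crowder and Wolfe [3] and Powell [4] showed that without restarts the convergence can be merely linear. Das Gupta, Freund, Sun and Taylor [5] gave global worst-case bounds for PRP and Fletcher–Reeves on smooth strongly convex functions, and these are no better than the bound for steepest descent. Rates governed by $\sqrt\kappa$ have been obtained by inserting accelerated gradient steps [6], or by restarting in a region where $f$ is exactly quadratic [7]. These results do not cover (0.3), and we know of no published sharp rate for a formula with this numerator.

Let $\nu=\mu_4/\mu_1$, $\theta=1/(1+\nu)$ and $\kappa>1$. Define $\rho_\nu\in(0,1)$ by

$$\frac{1+\rho_\nu}{1-\rho_\nu}\cdot\frac{1+\theta\rho_\nu}{1-\theta\rho_\nu}=\kappa.\tag{0.4}$$

As $\nu$ goes from $0$ to $\infty$, $\rho_\nu$ increases strictly from the Chebyshev factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ to the steepest descent factor $(\kappa-1)/(\kappa+1)$. For $\mu_1=\mu_2+\mu_3$ and exact line search, we prove that $\rho_\nu$ is the worst local convergence factor of PH⁺ over all dimensions. The reason is that the absolute value amplifies a small negative value of $g_k^Tg_{k-1}$ geometrically. An arbitrarily small change in the first gradient can therefore slow the method down permanently.

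Section 1 states the algorithm and two of its properties. Section 2 proves matching upper and lower bounds. Section 3 compares PH⁺ with PRP and PRP⁺, and Section 4 concludes.

## 1 Algorithm

Throughout, $\mu_1=\mu_2+\mu_3$ and the line search is exact. Write $G_k=\|g_k\|^2$ and $e_k=g_k^Tg_{k-1}$. Since $g_{k+1}^Td_k=0$ and $g_k^Td_k=-G_k$, the denominator of (0.3) is $\mu_1G_{k-1}$. The method becomes the following.

**Algorithm 1.1**

Step 0. Choose $x_1$, and set $d_1=-g_1$, $k=1$. Stop if $g_1=0$.

Step 1. Let $x_{k+1}=x_k+\alpha_kd_k$ minimize $f$ along $d_k$. Stop if $g_{k+1}=0$.

Step 2. Set $\beta_{k+1}=\max\{0,G_{k+1}-\nu|e_{k+1}|\}/G_k$ and $d_{k+1}=-g_{k+1}+\beta_{k+1}d_k$.

Step 3. Increase $k$ by one and return to Step 1.

For any method (0.1) with exact line search on a $C^2$ function, put

$$p_k=\frac{d_k}{G_k},\qquad \tau_k=\alpha_kG_k,\qquad b_k=\frac{\beta_kG_{k-1}}{G_k},\qquad A_k=\int_0^1\nabla^2f(x_k+t\alpha_kd_k)\,dt,$$

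with $p_0=0$ and $b_1=1$. Then

$$p_k=b_kp_{k-1}-\frac{g_k}{G_k},\quad g_{k+1}=g_k+\tau_kA_kp_k,\quad g_k^Tp_k=-1,\quad g_{k+1}^Tp_k=0.\tag{1.1}$$

Consequently

$$\tau_k=\frac1{p_k^TA_kp_k},\qquad \|p_k\|^2=b_k^2\|p_{k-1}\|^2+\frac1{G_k}.\tag{1.2}$$

In Algorithm 1.1 we have $b_k=\max\{0,1-\nu|e_k|/G_k\}\in[0,1]$.

**Lemma 1.1** For any such method and $k\ge2$,

$$e_{k+1}=b_k\tau_kG_k\,p_k^TA_kp_{k-1},\qquad \tau_{k-1}G_k\,p_k^TA_{k-1}p_{k-1}=e_k-(1-b_k)G_k.\tag{1.3}$$

For Algorithm 1.1, the numbers $u_k=e_k/\tau_{k-1}$ satisfy $u_2=0$ and

$$u_{k+1}=b_k(u_k-\nu|u_k|)+r_k,\qquad |r_k|\le\|A_k-A_{k-1}\|\,G_k\|p_k\|^2.\tag{1.4}$$

**Proof** Since $g_k=G_k(b_kp_{k-1}-p_k)$, we have $e_{k+1}=b_kG_k(g_{k+1}-g_k)^Tp_{k-1}$. Also $p_k^T(g_k-g_{k-1})=-1+b_k+e_k/G_k$. These give (1.3).

In Algorithm 1.1, $b_k(1-b_k)G_k=\nu b_k|e_k|$, whether or not $b_k=0$. So (1.4) holds with $r_k=b_kG_kp_k^T(A_k-A_{k-1})p_{k-1}$, and (1.2) gives the bound. Finally $e_2=-g_2^Td_1=0$. ∎

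**Remark 1.1** On a quadratic $r_k=0$, so a negative $u_k$ is multiplied by $(1+\nu)b_k$. It grows as long as $b_k>\theta$. This is how $\theta$ enters (0.4).

The next lemma relates the iteration to the spectrum. Let $A$ be symmetric with spectrum in $[1,\kappa]$. For $z>0$ outside $[1,\kappa]$, put $R=(A-zI)^{-1}$ and

$$X(g)=|z\,g^TRg|^{1/2},\qquad Z(p)=|p^TARp|^{1/2},\qquad y(g,p)=\tfrac12-z\,g^TRp,$$

$$J(g,p)=y(g,p)^2-\tfrac14-X(g)^2Z(p)^2 .$$

Both $X$ and $Z$ are norms, equivalent to the Euclidean norm with constants depending only on $\kappa$ and $z$. The form of $J$ is modelled on the spectral invariants of discrete integrable systems of Neumann type [8].

**Lemma 1.2** Let $g\ne0$, $G=\|g\|^2$ and $g^Tq=0$.

(a) $J(g,bq)\ge bJ(g,q)$ for $0\le b\le1$.

(b) Put $p=q-g/G$, $P=p^TAp$ and $\tilde g=g+Ap/P$. Then $J(\tilde g,p)=J(g,p)=J(g,q)$.

(c) Suppose also that $J(g,q)\ge-\frac14$, and put $\xi=X(\tilde g)/X(g)$, $\zeta=Z(q)/Z(p)$. If $z<1$, then $\xi,\zeta<1$ and

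$$\frac z{GP}\le(1-\xi)(1-\zeta).\tag{1.5}$$

If $z>\kappa$, then

$$\frac z{GP}\ge(1+\xi)(1+\zeta).\tag{1.6}$$

**Proof** We use $AR=I+zR$. For $z<1$ we have $0\prec zR\preceq AR$, and for $z>\kappa$ we have $0\prec-AR\preceq-zR$. The Cauchy–Schwarz inequality gives, for all vectors $v,w$,

$$|z\,v^TRw|\le X(v)Z(w)\quad(z<1),\qquad |v^TARw|\le X(v)Z(w)\quad(z>\kappa).\tag{1.7}$$

In both cases, $v^Tw=0$ implies $|y(v,w)-\frac12|\le X(v)Z(w)$.

(a) Expanding,

$$J(g,bq)=bJ(g,q)+b(1-b)\left[X(g)^2Z(q)^2-\left(y(g,q)-\tfrac12\right)^2\right],$$

and the bracket is nonnegative.

(b) Let $\sigma=1$ if $z<1$ and $\sigma=-1$ if $z>\kappa$. Note that $g^Tp=-1$ and $\tilde g^Tp=0$. Substituting $p=q-g/G$ and $g=\tilde g-Ap/P$ gives

$$y(g,p)=y(g,q)+\frac{\sigma X(g)^2}G=y(\tilde g,p)+\frac{\sigma zZ(p)^2}P,\tag{1.8}$$

$$Z(p)^2=Z(q)^2+\frac{2\sigma y(g,q)}G+\frac{X(g)^2}{G^2},\qquad X(g)^2=X(\tilde g)^2+\frac{2\sigma z\,y(\tilde g,p)}P+\frac{z^2Z(p)^2}{P^2}.\tag{1.9}$$

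The first identities in (1.8) and (1.9) give $J(g,p)=J(g,q)$. The second ones give $J(g,p)=J(\tilde g,p)$.

(c) For each of the three pairs, $J\ge-\frac14$ means $|y|\ge XZ$. For the two orthogonal pairs, $-\frac14\le J\le y^2-\frac14-(y-\frac12)^2=y-\frac12$, so $y>0$. Hence

$$y(g,q)\ge X(g)Z(q),\qquad y(\tilde g,p)\ge X(\tilde g)Z(p).$$

If $z<1$, then (1.9) gives $Z(p)\ge Z(q)+X(g)/G$ and $X(g)\ge X(\tilde g)+zZ(p)/P$. These imply $\xi,\zeta<1$ and (1.5).

If $z>\kappa$, then $g^TARp=-\frac12-y(g,p)$, and (1.7) gives $-\frac14\le J(g,p)\le-y(g,p)-\frac12$. So $y(g,p)$ is negative, and $y(g,p)\le-X(g)Z(p)$. Now (1.8) gives $X(g)/G\ge Z(p)+Z(q)$ and $zZ(p)/P\ge X(g)+X(\tilde g)$. Their product yields (1.6). ∎

## 2 Local convergence results

**Assumption A** The function $f$ is convex and $C^2$ on $\mathbb R^n$, with minimum $f(0)=0$. The spectrum of $A=\nabla^2f(0)$ lies in $[1,\kappa]$.

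**Assumption B** $\|\nabla^2f(x)-\nabla^2f(x')\|\le\|x-x'\|$ for all $x,x'$.

The methods are invariant under translating and rescaling $x$ and $f$. So these assumptions cover every convex function with Lipschitz Hessian and a nondegenerate minimizer. The *local factor* of a method is

$$\mathcal R(\kappa)=\lim_{\delta\downarrow0}\ \sup\ \limsup_{k\to\infty}\|x_k\|^{1/k}.\tag{2.1}$$

The supremum is over all $n$, all $f$ satisfying Assumptions A and B, and all $\|x_1\|\le\delta$. After termination we set $x_k=0$.

By Taylor's formula, $|f(x)-\frac12x^TAx|\le\frac16\|x\|^3$ and $\|\nabla f(x)-Ax\|\le\frac12\|x\|^2$. For small $\delta$, convexity confines the level set of $x_1$ to the ball of radius $\frac12$. There $\|x\|$, $\|\nabla f(x)\|$ and $f(x)^{1/2}$ are comparable. Since $f(x_k)$ decreases, and by (1.2),

$$\|g_j\|\le C\|g_k\|\ \ (j\ge k),\qquad \|A_k-A\|\le C\|x_k\|,\qquad \tau_k\le\frac2{\|p_k\|^2}\le2G_k,\tag{2.2}$$

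where $C$ depends only on $\kappa$.

**Theorem 2.1** Let $\nu>0$, $\kappa>1$ and $\rho_\nu<r<1$. There are $\delta,C>0$, depending only on $\nu,\kappa,r$, such that under Assumptions A and B, Algorithm 1.1 with $\|x_1\|\le\delta$ satisfies

$$\|x_{k+1}\|\le Cr^k\|x_1\|\qquad\text{for all }k\ge0 .$$

**Proof** Write $\rho=\rho_\nu$, and put

$$c_0=\frac{2\rho}{1-\rho^2}+\frac{2\theta\rho}{1-\theta^2\rho^2}.$$

Fix $z_-\in(0,1)$ and $z_+>\kappa$ with

$$\log\frac{z_+}{\kappa z_-}\le\frac{c_0}2\log\frac r\rho.\tag{2.3}$$

Constants $C$ below depend only on $\nu,\kappa,z_\pm$. A number $\varepsilon\in(0,\frac12)$ is chosen later, and $\delta\le\varepsilon^3$.

Call $k$ *regular* if $J_k:=J(g_k,p_{k-1})\ge-\frac14$ for both $z=z_\pm$. The index $1$ is regular because $J_1=0$. Suppose that $1,\dots,N$ are regular and $g_{N+1}\ne0$. We prove that

$$\|g_{N+1}\|\le Cr^N\|g_1\|\tag{2.4}$$

and that $N+1$ is regular.

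*(i) Consequences of regularity.* For $k\le N$, Lemma 1.2(a) shows that Lemma 1.2(c) applies to $g=g_k$ and $q=b_kp_{k-1}$. In that lemma $p=p_k$. Denote its other quantities by $P_k$, $\tilde g_{k+1}$, $\xi_k^\pm$ and $\zeta_k^\pm$. From (1.2) and (1.6),

$$1\le G_k\|p_k\|^2\le G_kP_k\le z_+.\tag{2.5}$$

Thus $Z(p_k)$ is comparable to $1/\|g_k\|$. By (1.1), (1.2) and (2.2),

$$\|g_{k+1}-\tilde g_{k+1}\|\le C\|x_k\|/\|p_k\|.\tag{2.6}$$

The function $J$ is a sum of bilinear and biquadratic terms, and $(\|g_{k+1}\|+\|\tilde g_{k+1}\|)\|p_k\|\le C$. So (2.6) and Lemma 1.2(a),(b) give

$$J_{k+1}\ge\min\{J_k,0\}-C\|x_k\|.\tag{2.7}$$

Put $\varphi_+(t)=\log(1+t)$ and $\varphi_-(t)=-\log(1-t)$. Dividing (1.6) by (1.5) gives

$$\varphi_+(\xi_k^+)+\varphi_-(\xi_k^-)+\varphi_+(\zeta_k^+)+\varphi_-(\zeta_k^-)\le\log(z_+/z_-).\tag{2.8}$$

*(ii) The average size of $b_k$.* In proving (2.4) we may assume $N\ge2$ and $\|g_{N+1}\|\ge\rho^N\|g_1\|$. For $2\le k\le N$, relations (1.4), (2.2) and (2.5) give $|r_k|\le C\varepsilon^3$. Put

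$$w_k=|u_k|+\varepsilon^2,\qquad h_k=\frac{(1-b_k)\varepsilon^2+|r_k|}{w_k}.$$

By (1.4), $w_{k+1}\le(1+\nu)(b_k+h_k)w_k$. Since $w_2=\varepsilon^2\le w_{N+1}$,

$$\prod_{k=2}^N(b_k+h_k)\ge\theta^{N-1}.\tag{2.9}$$

We always have $h_k\le C$. If $G_k\ge\varepsilon G_{k-1}$, then $1-b_k\le\nu|u_k|\tau_{k-1}/G_k\le2\nu|u_k|/\varepsilon$, so $h_k\le C\varepsilon$. Let $m$ be the number of the remaining indices in $[2,N]$. By (2.2), $\rho^{2N}\le G_{N+1}/G_1\le C^N\varepsilon^m$, so $m\le CN/\log(1/\varepsilon)$. Therefore

$$\sum_{k=2}^Nh_k\le\frac{CN}{\log(1/\varepsilon)}.\tag{2.10}$$

*(iii) Summation.* Let $0<t_0<1$, let $t\ge0$ be in the domain of $\varphi_\pm$, and let $0<\hat t\le t+h$ with $h\ge0$. Then

$$\varphi_\pm(t)\ge\varphi_\pm(t_0)+\frac{t_0}{1\pm t_0}\log\frac{\hat t}{t_0}-\frac h{1-t_0}.\tag{2.11}$$

For $\varphi_+$, use $\varphi_+(t)\ge\varphi_+(\hat t)-h$ and convexity in $\log\hat t$. For $\varphi_-$, use convexity in $t$ and $\hat t-t_0\ge t_0\log(\hat t/t_0)$.

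For $2\le k\le N$ and each sign, apply (2.11) twice:

- to $t=\xi_k^\pm$, with $t_0=\rho$ and $\hat t=X(g_{k+1})/X(g_k)$. By (2.5) and (2.6) we can take $h=C\varepsilon^3$.
- to $t=\zeta_k^\pm$, with $t_0=\theta\rho$ and $\hat t=(b_k+h_k)Z(p_{k-1})/Z(p_k)$. By (2.2) and (2.5) we can take $h=Ch_k$.

Let $\Lambda=\log\big(\|g_{N+1}\|/(\rho^N\|g_1\|)\big)$. The ratios of norms telescope. By (2.2), (2.5) and (2.9), each of the four sums $\sum_{k=2}^N\log(\hat t/t_0)$ is at least $\Lambda-C$. The four values $\varphi_\pm(t_0)$ add up to $\log\kappa$ by (0.4), and the four weights $t_0/(1\pm t_0)$ add up to $c_0$. Summing (2.8) and using (2.10), we obtain

$$c_0\Lambda\le N\log\frac{z_+}{\kappa z_-}+\frac{CN}{\log(1/\varepsilon)}+C.$$

Choose $\varepsilon$ so that $C/\log(1/\varepsilon)\le\frac{c_0}2\log(r/\rho)$. With (2.3) this proves (2.4).

*(iv) The induction.* Estimate (2.4) also holds with any smaller index in place of $N$. Hence (2.7) gives

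$$J_{N+1}\ge-C\sum_{k\le N}\|x_k\|\ge-\frac{C\delta}{1-r}.$$

This is at least $-\frac14$ for small $\delta$, independently of $N$. So $N+1$ is regular. Since $\|x_k\|$ and $\|g_k\|$ are comparable, the theorem follows. ∎

For the lower bound, call $(g,d)$ a *state* if $g\neq0$ and $g^Td=-\|g\|^2$. On the quadratic $Q(x)=\frac12x^TAx$, each of our methods can be continued from any state, at the point $A^{-1}g$. We call the resulting sequence an *orbit*. The next lemma produces an orbit from the standard start $d_1=-g_1$.

**Lemma 2.1** Given $\kappa>1$ and $c,\delta>0$, there is $\eta_0>0$ with the following property in every dimension. Let $A$ have spectrum in $[1,\kappa]$. Let $(\bar g_2,\bar d_2)$ be the second state of the linear conjugate gradient method started from a unit gradient $\bar g_1$, and suppose $\|\bar g_2\|\ge c$. Let $(g_2,d_2)$ be a state within distance $\eta_0$ of it.

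Then there are $f\in C^\infty$ satisfying Assumptions A and B, and $\|x_1\|\le\delta$, on which each of PH⁺, PRP and PRP⁺ follows, for $k\ge2$, a positive multiple of its orbit from $(g_2,d_2)$. Moreover $f=Q$ outside a ball about $x_1$ that contains neither $0$ nor any later iterate.

**Proof** Constants in $O(\cdot)$ depend only on $\kappa$ and $c$. Let $\bar\alpha=1/(\bar g_1^TA\bar g_1)$ and $v=g_2+d_2$. Then $v^Tg_2=0$ and $v=-\|\bar g_2\|^2\bar g_1+O(\eta_0)$. Define

$$d_1=\frac{\|g_2\|^2}{\|v\|^2}\,v,\qquad x_2=A^{-1}g_2,\qquad x_1=x_2-\bar\alpha d_1,\qquad a=-d_1-Ax_1.$$

Then $d_1=-\bar g_1+O(\eta_0)$ and $Ax_1=\bar g_1+O(\eta_0)$, so $a=O(\eta_0)$. For small $\eta_0$ we have $\|x_1\|\le2$ and

$$Q(x_1)-Q(x_2)=\tfrac12\bar\alpha^2d_1^TAd_1\ge\frac1{4\kappa}.$$

Hence $Q>Q(x_2)$ on a closed ball about $x_1$ whose radius $\ell$ depends only on $\kappa$. This ball misses $0$ and all points of the orbits.

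Take a smooth $\chi$ that equals $1$ near $0$ and vanishes on $[1,\infty)$, and set

$$f(x)=Q(x)+\chi\big(\|x-x_1\|^2/\ell^2\big)\,a^T(x-x_1).$$

The second and third derivatives of $f-Q$ are $O(\eta_0)$. So $f$ is strongly convex, and a stationary point along a line is the minimizer on that line.

We have $\nabla f(x_1)=-d_1$ and $g_2^Td_1=0$, so the first step leads to $x_2$ and $e_2=0$. All three formulas then give $\beta_2=\|g_2\|^2/\|d_1\|^2$. Thus $\beta_2d_1=v$, and the second direction is $d_2$. The later steps are those on $Q$.

Finally, replace $f(x)$ by $t^2f(x/t)$ and $x_1$ by $tx_1$, with $t=\delta/2$. The third derivative becomes $O(\eta_0/\delta)$, which is at most $1$ for small $\eta_0$. ∎

**Theorem 2.2** Let $\nu>0$, $\kappa>1$ and $\delta>0$. There are a dimension $n$, a function $f\in C^\infty(\mathbb R^n)$ satisfying Assumptions A and B, and $\|x_1\|\le\delta$, such that Algorithm 1.1 gives

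$$\lim_{k\to\infty}\rho_\nu^{-k}\|g_k\|\in(0,\infty).$$

The function is quadratic outside a ball about $x_1$ that contains neither the minimizer nor any later iterate.

**Proof** Put $\rho=\rho_\nu$, $\beta=\theta\rho^2$ and $\alpha=(1-\rho)(1-\theta\rho)$. By (0.4), $\alpha\kappa=(1+\rho)(1+\theta\rho)$. A sequence of states is an orbit of PH⁺ if

$$g_{k+1}=g_k+\alpha Ad_k,\qquad d_{k+1}=-g_{k+1}+\beta d_k,\tag{2.12}$$

$$g_{k+1}^Td_k=0,\qquad e_{k+1}\le0,\qquad G_{k+1}+\nu e_{k+1}=\beta G_k.\tag{2.13}$$

These conditions are preserved under scaling and under orthogonal direct sums. We add a small slow solution to a large fast one.

*(i) A slow solution.* This is an analogue of the zigzag of steepest descent [9]. For $\hat A=\mathrm{diag}(1,\kappa)$, let $S=\mathrm{diag}(1,-1)$, $c_\pm=\sqrt{(1\pm\theta\rho)/2}$ and

$$\hat g_k=(\rho S)^{k-1}(c_-,c_+)^T,\qquad \hat d_k=-(\rho S)^{k-1}\left(\frac{c_-}{1-\theta\rho},\frac{c_+}{1+\theta\rho}\right)^T.$$

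Substitution verifies (2.12) and gives

$$\hat g_{k+1}^T\hat d_k=0,\qquad \|\hat g_k\|^2=-\hat g_k^T\hat d_k=\rho^{2k-2},\qquad \hat g_{k+1}^T\hat g_k=-\theta\rho^{2k}.$$

Since $1-\nu\theta=\theta$, (2.13) holds.

*(ii) A fast solution.* We use a tridiagonal matrix of the kind familiar from lower complexity bounds [10]. Let $v_1,\dots,v_N$ be the standard basis of $\mathbb R^N$. Let $U$ be the shift given by $Uv_k=v_{k+1}$ and $Uv_N=0$, and put

$$T=\alpha^{-1}(I-\sqrt\beta\,U)(I-\sqrt\beta\,U)^T.$$

The spectrum of $\alpha T$ lies in $[(1-\sqrt\beta)^2,(1+\sqrt\beta)^2]$. This interval is contained in $[\alpha,\alpha\kappa]$ because $2\sqrt\theta\le1+\theta$.

Start (2.12) for $T$ from $\bar g_1=-\bar d_1=v_1$. By induction, for $k\le N$,

$$\bar g_k=\beta^{(k-1)/2}v_k,\qquad \bar d_k\in\mathrm{span}\{v_1,\dots,v_k\},\qquad \|\bar d_k\|^2\le\frac{\beta^{k-1}}{1-\beta}.$$

So (2.13) holds for $k<N$, with $e_{k+1}=0$. This is a run of the linear conjugate gradient method.

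Fix $\eta>0$ and let $A=\hat A\oplus T$. Then

$$(g_k,d_k)=(\eta\hat g_k\oplus\bar g_k,\ \eta\hat d_k\oplus\bar d_k),\qquad 1\le k\le N,\tag{2.14}$$

is a finite orbit of PH⁺ with $e_k<0$ for $2\le k\le N$. It remains to correct it to an infinite orbit. Constants $C$ below depend only on $\nu$ and $\kappa$.

*(iii) Continuation to all large $k$.* We use Perron's fixed point method. Let $\Phi_0(g,d)=(g',d')$, where

$$g'=g-\frac{g^Td}{d^TAd}Ad,\qquad d'=-g'+\frac{\|g'\|^2+\nu g'^Tg}{\|g\|^2}\,d.$$

Extend $S$ by the identity on $\mathbb R^N$ and let it act on both $g$ and $d$. The map $\Phi_0$ is homogeneous of degree one and commutes with $S$. The map $\Phi=\rho^{-1}S\Phi_0$ fixes $\hat Y=(\hat g_1\oplus0,\hat d_1\oplus0)$.

On a ball about $\hat Y$ of radius independent of $N$, the first two derivatives of $\Phi$ are bounded by $C$, we have $g'^Tg<0$, and the coefficient of $d$ in $d'$ is positive. On states in this ball, $\Phi_0$ is therefore the PH⁺ step.

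The two scalar coefficients in $\Phi_0$ depend on the $\mathbb R^N$ components only through quadratic terms. So $L=\Phi'(\hat Y)$ is the orthogonal sum of a $4\times4$ block independent of $N$ and the blocks

$$\frac1\rho\begin{pmatrix}1&\alpha\lambda\\-1&\beta-\alpha\lambda\end{pmatrix},\qquad\lambda\text{ an eigenvalue of }T.$$

Each of the latter has determinant $\theta$ and trace at most $2\sqrt\theta$ in absolute value. Its eigenvalues thus have modulus $\sqrt\theta$, and its $j$th power has norm at most $C(1+j)\theta^{j/2}$.

Choose $\gamma\in(\sqrt\theta,1)$ different from the moduli of the eigenvalues of the $4\times4$ block. Let $\Pi$ be the spectral projection of $L$ for the eigenvalues of modulus greater than $\gamma$. Give sequences $(V_k)_{k\ge K}$ the norm $\sup_k\gamma^{K-k}\|V_k\|$. The operator

$$(\Gamma V)_k=\sum_{j=K}^{k-1}L^{k-1-j}(I-\Pi)V_j-\sum_{j\ge k}L^{k-1-j}\Pi V_j,$$

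with negative powers taken on the range of $\Pi$, has norm at most $C$. It satisfies $(\Gamma V)_{k+1}-L(\Gamma V)_k=V_k$.

Put $Y_k=\eta^{-1}\rho^{1-k}S^{k-1}(g_k,d_k)$ for $k\le N$, and $Y_k=\hat Y$ for $k>N$. Then $\|Y_k-\hat Y\|\le C\theta^{k/2}/\eta$, and $Y_{k+1}=\Phi(Y_k)$ for all $k\ne N$. Define

$$F(\Delta)_k=\Phi(Y_k+\Delta_k)-Y_{k+1}-L\Delta_k\qquad(k\ge K).$$

For small $r_0$ and large $K$, the map $F$ has Lipschitz constant at most $C(r_0+\theta^{K/2}/\eta)$ on the ball $\|\Delta\|\le r_0$. Fix $r_0$ and $K$, independently of $N$, so that $\Gamma F$ has Lipschitz constant at most $\frac12$ there. We also have

$$\|F(0)\|\le C\eta^{-1}\gamma^K(\sqrt\theta/\gamma)^N\to0\qquad(N\to\infty).$$

So for large $N$ the map $\Gamma F$ has a fixed point $\Delta$, and $\|\Delta\|\to0$ as $N\to\infty$. It satisfies $Y_{k+1}+\Delta_{k+1}=\Phi(Y_k+\Delta_k)$ for all $k\ge K$.

Undo the scaling. The images under $\Phi_0$ are states, so we obtain an infinite PH⁺ orbit $(g_k^*,d_k^*)_{k\ge K+1}$ with

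$$\lim_{k\to\infty}\rho^{1-k}\|g_k^*\|=\eta.$$

The distance of its first state from $(g_{K+1},d_{K+1})$ tends to $0$ as $N\to\infty$.

*(iv) Continuation back to $k=2$.* Given a state $(g',d')$, put

$$v=g'+d',\quad t=\frac{(1+\nu)\|g'\|^2}{v^TAv+\nu g'^TAv},\quad g=g'-tAv,\quad B=\frac{t\,v^TAv}{\|g\|^2},\quad d=\frac vB.$$

Then $g^Td=-\|g\|^2$, $g'^Td=0$ and $\|g'\|^2+\nu g'^Tg=B\|g\|^2$. If $t>0$ and $g'^Tg<0$, the PH⁺ step therefore takes $(g,d)$ to $(g',d')$.

Along (2.14) these formulas return the preceding state, with $t=\alpha/\beta$ and $B=\beta$. For indices up to $K+1$, their denominators and the numbers $g'^Tg$ are nonzero and independent of $N$. Near these finitely many states, the formulas are thus Lipschitz and the strict inequalities persist, uniformly in $N$.

Hence for large $N$ the infinite orbit extends back to a state $(g_2^*,d_2^*)$ within $\eta$ of $(g_2,d_2)$. This state is within $C\eta$ of $(0\oplus\bar g_2,0\oplus\bar d_2)$. Taking $\eta$ small and applying Lemma 2.1 with $c=\sqrt\beta$ completes the proof. ∎

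**Corollary 2.1** For $\nu>0$ and $\kappa>1$, the local factor of Algorithm 1.1 is $\rho_\nu$. It satisfies

$$\frac16\left(\sqrt\kappa+\frac{\nu\kappa}{1+\nu}\right)\le\frac1{1-\rho_\nu}\le\sqrt\kappa+\frac{\nu\kappa}{1+\nu}.\tag{2.15}$$

In particular, as $\kappa\to\infty$, we have $1/(1-\rho_\nu)=O(\sqrt\kappa)$ if and only if $\nu=O(1/\sqrt\kappa)$. For fixed $\nu$,

$$1-\rho_\nu\sim\frac{2(2+\nu)}{\nu\kappa}.$$

**Proof** Theorems 2.1 and 2.2 give the first statement. Put $t=1-\rho_\nu$. By (0.4), $1\le\kappa t(1-\theta\rho_\nu)\le4$. Also $\max\{t,1-\theta\}\le1-\theta\rho_\nu\le t+1-\theta$. Hence

$$\sqrt\kappa\le\frac2t,\qquad \kappa(1-\theta)\le\frac4t,\qquad \frac1{t^2}\le\kappa+\frac{\kappa(1-\theta)}t,$$

which gives (2.15). Letting $\rho_\nu\to1$ in (0.4) gives the last statement. ∎

## 3 Comparison with the PRP and PRP⁺ methods

We now compare the three methods tested in [1]. Put

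$$s=\frac{\kappa-1}{\kappa+1},\qquad h=\sqrt{2-s^2},\qquad \rho_P=\frac sh=\frac{\kappa-1}{\sqrt{\kappa^2+6\kappa+1}}.$$

The upper bound in the next lemma adapts a two-step estimate of Ovtchinnikov [11] for eigenvalue computations (see also [12]). The rotating orbit in the lower bound is in the spirit of the examples in [3,4].

**Lemma 3.1** With exact line search, PRP and PRP⁺ both have local factor $\rho_P$.

**Proof** *Upper bound.* Let $k\ge2$ and $f_k=f(x_k)$. For both methods, $b_k=1-e_k/G_k$ or $b_k=0$. So (1.3) gives $b_kp_k^TA_{k-1}p_{k-1}=0$. By (1.2), (1.3) and (2.2),

$$|b_kp_k^TAp_{k-1}|\le C\delta\|p_k\|^2,\qquad |e_k|\le C\delta G_{k-1}.$$

If $G_k<\sqrt\delta\,G_{k-1}$, then $f_{k+1}\le f_k\le C\sqrt\delta f_{k-1}$. Otherwise $b_k=1+O(\sqrt\delta)$, and $g_k/G_k=b_kp_{k-1}-p_k$ gives

$$\frac{g_k^TAg_k}{G_k^2}=\big(1+O(\sqrt\delta)\big)\left(\frac1{\tau_k}+\frac1{\tau_{k-1}}\right).$$

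By Taylor's formula, $2(f_j-f_{j+1})=(1+O(\delta))\tau_j$ and $2f_k=(1+O(\delta))g_k^TA^{-1}g_k$. The Kantorovich inequality states that $(g^TAg)(g^TA^{-1}g)\le\|g\|^4/(1-s^2)$. With $a=f_{k+1}/f_k$ and $a'=f_k/f_{k-1}$, it yields

$$\frac a{1-a}+\frac{a'}{1-a'}\le\frac{s^2}{1-s^2}+O(\sqrt\delta).$$

Since $t/(1-t)$ is convex in $\log t$, the left side is at least $2\sqrt{aa'}/(1-\sqrt{aa'})$. Thus $\sqrt{aa'}\le\rho_P^2+O(\sqrt\delta)$. In both cases $f_{k+1}\le(\rho_P^4+O(\sqrt\delta))f_{k-1}$, which proves the upper bound.

*Lower bound.* Identify $\mathbb R^4$ with $\mathbb C^2$, and let $A=\mathrm{diag}(\lambda_1,\lambda_2)=\mathrm{diag}(1,\kappa)$. Put

$$\beta=\rho_P^2,\qquad\alpha=\frac{2(1+\beta)}{\kappa+1},\qquad\cos\phi=\frac1h,\qquad\omega_1=-\omega_2=\rho_Pe^{i\phi}.$$

Then $\omega_j^2-(1+\beta-\alpha\lambda_j)\omega_j+\beta=0$. So the vectors $g_k$ and $d_k$ with components $\omega_j^k$ and $(\omega_j-1)\omega_j^k/(\alpha\lambda_j)$ satisfy (2.12). Consecutive gradients are orthogonal, and

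$$g_{k+1}^Td_k=\frac{\rho_P^{2k+1}}\alpha\left[\rho_P\Big(1+\frac1\kappa\Big)-\Big(1-\frac1\kappa\Big)\cos\phi\right]=0.$$

Hence this is an orbit of both methods, with gradient norms in the ratio $\rho_P$. Let $(g^*,d^*)$ be one of its states and $d^-$ the preceding direction.

The plane spanned by $d^-$ and $Ad^-$ is invariant under $A$. Choose in it a unit vector $\bar g_1$ orthogonal to $Ad^-$. It is not an eigenvector, so the linear conjugate gradient method terminates from it in exactly two steps. After changing the sign of $\bar g_1$ if necessary, $\bar g_2$ is a positive multiple of $-Ad^-$, and $\bar d_2$ is a positive multiple of $d^-$.

Consider the state

$$\left(\bar g_2+\eta g^*,\ \frac{\|\bar g_2+\eta g^*\|^2}{\|\bar g_2\|^2}\,\bar d_2\right).$$

Since $g^*$ is orthogonal to $d^-$, the next gradient is $\eta g^*$. By (1.3), PRP makes consecutive directions $A$-conjugate. The next direction is therefore $\eta d^*$, and its coefficient is positive, so PRP⁺ takes the same step. For small $\eta$, Lemma 2.1 applies and gives the lower bound. ∎

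**Theorem 3.1** Let $\kappa>1$ and $\mu_1=\mu_2+\mu_3$, and let the line search be exact. The local factor (2.1) of PH⁺ is smaller than that of PRP and PRP⁺ if and only if

$$\frac{\mu_4}{\mu_1}<\frac{2(\kappa+1)}{\sqrt{\kappa^2+6\kappa+1}}.\tag{3.1}$$

It is smaller for every $\kappa>1$ exactly when $\mu_4\le\sqrt2\,\mu_1$. It is larger for every $\kappa>1$ exactly when $\mu_4\ge2\mu_1$.

**Proof** Equation (0.4) is equivalent to $(2+\nu)\rho_\nu=s(1+\nu+\rho_\nu^2)$. Since $1+\rho_P^2=2/h^2$, this holds with $\nu=2/h$ and $\rho_\nu=\rho_P$. As $\rho_\nu$ increases strictly with $\nu$, we have $\rho_\nu<\rho_P$ exactly when $\nu<2/h$, which is (3.1). As $\kappa$ ranges over $(1,\infty)$, the number $2/h$ ranges over $(\sqrt2,2)$. ∎

The parameters $(3,2,1,1)$ of [1] give $\nu=1/3$ and

$$\rho_{1/3}=\frac{8(\kappa-1)}{7(\kappa+1)+\sqrt{(\kappa+1)^2+192\kappa}}.$$

Table 1 evaluates the closed formulas.

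**Table 1** Convergence factors

| $\kappa$ | Chebyshev | PH⁺ $(3,2,1,1)$ | PRP, PRP⁺ | Steepest descent |
|---|---|---|---|---|
| 25 | 0.6667 | 0.7500 | 0.8615 | 0.9231 |
| 100 | 0.8182 | 0.9016 | 0.9615 | 0.9802 |
| 1000 | 0.9387 | 0.9867 | 0.9960 | 0.9980 |
| 10000 | 0.9802 | 0.9986 | 0.9996 | 0.9998 |

**Remark 3.1** As $\kappa\to\infty$, we have $1-\rho_{1/3}\sim14/\kappa$ and $1-\rho_P\sim4/\kappa$. In the local worst case, PRP and PRP⁺ thus need asymptotically $3.5$ times as many iterations per digit as PH⁺ with these parameters. All three need order $\kappa$ iterations per digit.

## 4 Conclusions and future work

With exact line search and $\mu_1=\mu_2+\mu_3$, the parameter $\mu_4$ has no effect on quadratics, yet it determines the worst local convergence factor of PH⁺ through (0.4). The method has a better local factor than PRP and PRP⁺ whenever $\mu_4\le\sqrt2\,\mu_1$. It keeps the $\sqrt\kappa$ acceleration exactly when $\mu_4/\mu_1=O(1/\sqrt\kappa)$.

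These are worst-case statements, and the dimension in Theorem 2.2 depends on $\delta$. We have not determined the local factor in a fixed dimension, the behaviour from typical starting points, or the factor under a strong Wolfe–Powell search with fixed tolerance, where $\mu_2$ and $\mu_3$ enter separately.
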